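# A Cross Entropy based Algorithm with Polynomial Time Global Convergence for Point Symmetric Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cross entropy (CE) method has no general guarantee of finding a global optimum, yet it solves high dimensional benchmarks with exponentially many local optima. Many of these benchmarks are invariant under reflection through their optimum. We prove that this symmetry removes the curse of dimensionality. Let $\mathcal H$ be any Borel function on $\mathbb R^m$ that is symmetric about an unknown point $x^*$. Suppose that, in some unknown ellipsoidal norm, a better point is never more than $\kappa$ times as far from $x^*$ as a worse point. We give a CE algorithm that uses only comparisons, stores one Gaussian, and finds $x^*$ to accuracy $\varepsilon$ with $\tilde O(\kappa^2m^5\log(1/\varepsilon))$ evaluations. No continuity, convexity, separability or spectral condition is needed, and a small asymmetry is tolerated. For the Euclidean norm, the ordinary CE update with variance injection and restarts is also polynomial. The factor $\kappa^2$ is optimal in high dimension. Without symmetry, every algorithm needs exponentially many evaluations already for $\kappa=5$.

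## 1 Introduction

Calibration, alignment and design problems often require the best value of a function that can only be sampled. The function may be discontinuous and may have local optima at every scale. Practitioners rely on randomized search for such problems, and they judge a search method by its results on rugged test functions in tens or hundreds of dimensions. Worst case theory predicts a cost exponential in the dimension, while the observed cost is often moderate. This paper identifies a property of the objective that makes the cost provably polynomial while placing almost no restriction on its ruggedness.

## 2 Problem Statement and Background

We consider the problem

$$\text{Find } x^*\in\arg\max_{x\in\mathbb R^m}\mathcal H(x),$$

where $\mathcal H$ is Borel measurable and available only through evaluations. The CE method [1, 2] samples from a Gaussian model, keeps the *elite* samples whose values exceed a threshold, and refits the model to them.

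The method can miss the global optimum [3], but it often performs very well. Joseph and Bhatnagar [4] set out to explore this dichotomy. They proposed an incremental CE algorithm and reported global convergence on ten benchmarks in up to 200 dimensions. Their theorem asks for a wide initial Gaussian, assumes that a Lyapunov function exists, and gives no rate.

Other guarantees are of two kinds.

- **General objectives.** Model reference adaptive search converges asymptotically [5]. Boltzmann weighted Gaussian search approaches the global optimum at low temperature [6, 7], and the explicit sample sizes in [7] are exponential in $m$.
- **Benign landscapes.** Efficient algorithms are known when the objective is very close to convex [8, 9], or when its smoothed versions are strongly convex on suitable regions [10, 11]. For Gaussian refitting with an adaptive covariance, [12] treats quadratics and one dimensional convex functions, and [13] treats convex quadratics.

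We work with a coarse condition that refers only to the ordering of values.

**Assumption 1.** There are a point $x^*$, a positive definite matrix $A$, and numbers $\kappa\ge2$ and $\varepsilon\ge0$ such that

$$\mathcal H(x)\ge\mathcal H(x')\ \Longrightarrow\ |x-x^*|_A\le\kappa\max\{|x'-x^*|_A,\varepsilon\},\qquad |y|_A^2=y^\top Ay.$$

We call $\kappa$ the *distortion*. The number $\varepsilon$ is the resolution below which nothing is required. For $\varepsilon=0$, taking $x'=x^*$ shows that $x^*$ is the unique global maximizer. Within a shell whose radii have ratio $\kappa$, the values may be ordered arbitrarily.

We call $\mathcal H$ *point symmetric* if $\mathcal H(x^*+y)=\mathcal H(x^*-y)$ for all $y$. If a point symmetric function has a unique maximizer, that maximizer is its centre. To allow for imperfect symmetry, let $Z$ be a standard Gaussian vector and define the *bias*

$$\vartheta=\sup_{B,\gamma}\big|\mathbb E\big[Z\,\mathbb I\{\mathcal H(x^*+BZ)\ge\gamma\}\big]\big|,\tag{1}$$

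where $B$ ranges over invertible matrices and $\gamma$ over $\mathbb R$. We always have $\vartheta\le1$, and $\vartheta=0$ for point symmetric functions. Both $\kappa$ and $\vartheta$ are unchanged by invertible affine changes of variables and by strictly increasing transformations of the values.

Symmetry is a classical resource in location estimation [14]. The closest idea known to us is due to Margossian and Saul [15]. They show that the centre of a symmetric target is a stationary point for variational inference in location families, and they use log-concavity to make it the unique solution. In our setting the centre can be an unstable stationary point, and the task is to find it efficiently.

## 3 Our Contributions

1. **The ordinary CE update is polynomial once it is safeguarded.** With variance injection and restarts, it optimizes every point symmetric function of Euclidean distortion $\kappa$ with $(\kappa m)^{O(1)}\log(1/\varepsilon)$ evaluations, up to logarithmic factors (Theorem 1). The proof exhibits an explicit Lyapunov function for the mean.
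2. **An affine invariant CE algorithm needs $\tilde O(\kappa^2m^5\log(1/\varepsilon))$ evaluations** (Theorem 2). It does not know $A$, and the conditioning of $A$ enters only through a logarithm. Both theorems tolerate an inverse polynomial bias.
3. **Symmetry cannot be dropped, and $\kappa^2$ cannot be improved** in high dimension (Theorem 3).

To our knowledge, no algorithm was previously known to solve this class with polynomially many evaluations. Our constants are large and we do not claim that the exponent of $m$ is optimal. The results concern the two algorithms of Section 5, and make no claim about the algorithm CE2-ND of [4].

**Notation.** A model is $\theta=(\mu,\Sigma)$ with $\Sigma\succ0$. Its Gaussian density is $f_\theta$, and $\mathrm P_\theta,\mathbb E_\theta$ refer to $X=\mu+\Sigma^{1/2}Z$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The standardized error of the mean is

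$$z=\Sigma^{-1/2}(\mu-x^*).$$

The letter $C$ denotes universal constants that may change between occurrences. The universal constants $c_0,C_0,C_1,C_2$ are fixed in Section 6.

## 4 Background and Motivation

For an elite set $K=\{\mathcal H\ge\gamma\}$ of positive probability, put

$$b=\mathbb E_\theta[Z\mid X\in K],\qquad S=\mathbb E_\theta[ZZ^\top\mid X\in K].$$

The ideal CE step maximizes $\mathbb E_\theta[\log f_{\theta'}(X)\mid K]$ over $\theta'$. The solution is

$$\mu'=\mu+\Sigma^{1/2}b,\qquad \Sigma'=\Sigma^{1/2}(S-bb^\top)\Sigma^{1/2}.\tag{2}$$

In the standard method, $\gamma$ is chosen at each step so that $\mathrm P_\theta(K)$ equals a fixed $\rho\in(0,1)$.

For any two models, Jensen's inequality gives

$$\log\mathrm P_{\theta'}(K)-\log\mathrm P_\theta(K)\ \ge\ \mathbb E_\theta\Big[\log\frac{f_{\theta'}(X)}{f_\theta(X)}\,\Big|\,K\Big].\tag{3}$$

This is the ascent argument of the EM algorithm [16]. It was used in [17] to show that the thresholds of the standard method never get worse.

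### 4.1 A Drawback of the Standard CE Method

Monotone thresholds become an obstacle when the model has to cross a bad range of scales. The following example shows that some safeguard is necessary, even with exact expectations.

**Proposition 1.** For every $\rho\in(0,1)$ there is a point symmetric $\mathcal H:\mathbb R\to\mathbb R$ satisfying Assumption 1 with $x^*=0$ and $\varepsilon=0$, such that the ideal standard CE method fails to converge to $(0,0)$ from every initial model of variance at least 1.

*Proof.* Let $u=\min(\rho,1-\rho)/4$. Put $\psi(y)=u^7/|y|$ for $u^8\le|y|\le u^{-1}$, and $\psi(y)=|y|$ otherwise. Then $\mathcal H=-\psi$ has distortion at most $u^{-9}$.

For a Gaussian $X$, write $s^2=\mathbb EX^2$. The density of $X/s$ is at most 1 on $[-\frac14,\frac14]$, as one sees by distinguishing whether its variance or its squared mean is at least $\frac12$. Hence $\mathrm P(|X|\le us)\le2u$. Also $\mathrm P(|X|\ge s/u)\le u^2$ by Markov's inequality.

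At least half of the elite mass therefore lies in $\{|y|>us\}$, so one CE step gives $s'\ge us/\sqrt2\ge u^2s$. A sequence that starts with $s\ge1$ and tends to 0 must visit $[u^2,1]$ and later $[u^7,u^5]$.

We have $us<|X|<s/u$ with probability greater than $\max(\rho,1-\rho)$. Thus the $\rho$-quantile of $\psi(X)$ is at most $u^4$ at the first visit and at least $u^3$ at the second. By (3) this quantile cannot increase, a contradiction. ∎

## 5 Proposed Algorithms: CE-I and CE-G

Both algorithms run in stages $k=0,1,\dots$ and keep the elite set fixed during a stage. Given a confidence parameter $\delta\in(0,1)$, let

$$\ell_k=m+\log\big(\kappa(k+2)/\delta\big).$$

Stage $k$ uses two routines, each drawing fresh samples from the current model.

- **Threshold** draws $2\lceil C_0\ell_k\rceil+1$ points, takes the median $\gamma$ of their values, and sets $K=\{\mathcal H\ge\gamma\}$.
- **Batch**$(\Delta)$ draws $\lceil C_0\ell_k/\Delta^2\rceil$ points $\mu+\Sigma^{1/2}Z_i$. It returns the averages $\hat b$ of $Z_i$ and $\hat S$ of $Z_iZ_i^\top$ over the points that lie in $K$, or zeros if there are none.

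Batches can be accumulated one sample at a time, so the storage is $O(m^2+\ell_k)$ numbers. Function values are used only in comparisons.

The first algorithm adds variance injection, as in the noisy CE method of Szita and Lőrincz [18], to the update (2).

> **Algorithm 1: CE-I (CE with injection)**
>
> **Data:** $\mu_0$, $q>0$, $\kappa$, $\delta$. Put $R=3\kappa m$, $T=\lceil2R^2\log(4R^2)\rceil$ and $\Delta=c_0R^{-8}$.
>
> **Stage $k$:**
> 1. Put $q_k=4^{-k}q$ and $(\mu,\Sigma)=(\mu_k,q_kI)$. Call Threshold.
> 2. Repeat $T$ times: call Batch$(\Delta)$ and set
> $$(\mu,\Sigma)\leftarrow\Big(\mu+\Sigma^{1/2}\hat b,\ \ \Sigma^{1/2}(\hat S-\hat b\hat b^\top)\Sigma^{1/2}+\frac{q_k}{m}I\Big).$$
> 3. Put $\mu_{k+1}=\mu$.

The second algorithm moves the mean only when a test on the elite second moment allows it.

> **Algorithm 2: CE-G (gated CE)**
>
> **Data:** $(\mu_0,\Sigma_0)$, $\kappa$, $\delta$. Put
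> $$M=12000\kappa^2,\quad L=\log M,\quad \eta=1/\lceil3mL^2\rceil,\quad J=\eta^{-2},\quad T=\lceil2L/\eta\rceil,$$
> $$\zeta=\sqrt{\eta/(4C_1)},\qquad \Delta=\eta\zeta/(24C_1\sqrt M).$$
>
> **Stage $k$:**
> 1. Put $(\mu,\Sigma)=(\mu_k,\Sigma_k)$. Call Threshold.
> 2. Repeat until $T$ moves or $J$ inflations have been made. Obtain $\hat S$ from Batch$(\eta/4)$.
>    - *Inflation.* If $\|\hat S\|>1-\eta$, take a top unit eigenvector $v$ of $\hat S$ and set $\Sigma\leftarrow\Sigma^{1/2}(I+\eta vv^\top)\Sigma^{1/2}$.
>    - *Move.* Otherwise obtain $\hat b$ from Batch$(\Delta)$ and set $\mu\leftarrow\mu+\Sigma^{1/2}\hat b$.
> 3. If $T$ moves were made, set $\Sigma\leftarrow\Sigma/(9M)$. Put $(\mu_{k+1},\Sigma_{k+1})=(\mu,\Sigma)$.

### 5.1 Anatomy of CE-G

**1. Moves.** Symmetry makes $x^*$ a fixed point of the mean update, and the linearization there is $z\mapsto Sz$. A move is made only when this map is certified to be a contraction.

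**2. Inflations.** If the test fails, there is a direction in which widening the model loses almost no elite probability. The elite set is bounded, so such widening cannot continue indefinitely. Enlarging the variance against premature convergence is an established heuristic [19]. Here it produces a covariance for which $x^*$ attracts the mean.

**3. Shrinking.** After $T$ moves, the error of the mean is far smaller than the width of the model. The covariance can then be reduced by a large factor at once, whatever the landscape looks like at the intervening scales.

## 6 Convergence Analysis

Assumption 1 is in force throughout this section. The first lemma is the only place where symmetry is used.

**Lemma 1.** There is a universal $C_1\ge1$ with the following property. If $K=\{\mathcal H\ge\gamma\}$, $\mathrm P_\theta(K)\ge1/20$ and $|z|\le1$, then

$$|z+b-Sz|\le C_1(|z|^3+\vartheta),\qquad |z+b-(S-bb^\top)z|\le C_1(|z|^3+\vartheta).$$

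*Proof.* Let $D=\{y:x^*+\Sigma^{1/2}y\in K\}$, $Y=z+Z$ and $s=z^\top Z$. Then $X\in K$ exactly when $Y\in D$. Shifting the Gaussian density gives

$$\mathbb E\big[Y(1-z^\top Y)\mathbb I_D(Y)\big]=e^{-|z|^2/2}\,\mathbb E\big[Z(1-s)e^{s}\,\mathbb I_D(Z)\big].\tag{4}$$

The functions $(1-s)e^s$ and $e^{-s^2/2}$ agree to second order at 0, and their difference is at most $C|s|^3e^{|s|}$ in absolute value. For every unit vector $v$ we have $\mathbb E[|v^\top Z|\,|s|^3e^{|s|}]\le C|z|^3$. So replacing the first function by the second in (4) changes the result by a vector of norm at most $C|z|^3$.

With $W=(I+zz^\top)^{-1/2}\preceq I$, a change of variables gives

$$\mathbb E\big[Ze^{-s^2/2}\mathbb I_D(Z)\big]=(\det W)\,W\,\mathbb E\big[Z\,\mathbb I_D(WZ)\big].$$

By (1) with $B=\Sigma^{1/2}W$, this vector has norm at most $\vartheta$. Dividing (4) by $\mathrm P_\theta(K)$, we obtain

$$|z+b-\Gamma z|\le C(|z|^3+\vartheta),\qquad \Gamma=\mathbb E[YY^\top\mid Y\in D]=S+zb^\top+bz^\top+zz^\top.$$

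Since $\|\Gamma\|\le20\|I+zz^\top\|\le40$, it follows that $|b|\le C(|z|+\vartheta)$. Hence $|(\Gamma-S)z|$ and $|bb^\top z|$ are both at most $C(|z|^3+\vartheta)$, which proves the two claims. ∎

**Lemma 2.** Suppose $|z|\le1$ and $\operatorname{tr}(A\Sigma)\ge\varepsilon^2$. Let $\gamma$ be the median value of $n$ independent samples from $f_\theta$, with $n$ odd, and let $K=\{\mathcal H\ge\gamma\}$. With probability at least $1-2e^{-n/8}$,

$$\mathrm P_\theta(K)\ge\tfrac14\qquad\text{and}\qquad |x-x^*|_A^2\le8\kappa^2\operatorname{tr}(A\Sigma)\ \text{ for all }x\in K.$$

*Proof.* Let $\gamma^\circ=\sup\{l:\mathrm P_\theta(\mathcal H\ge l)\ge\frac14\}$. Then $\mathrm P_\theta(\mathcal H\ge\gamma^\circ)\ge\frac14\ge\mathrm P_\theta(\mathcal H>\gamma^\circ)$. By Hoeffding's inequality, $\gamma>\gamma^\circ$ has probability at most $e^{-n/8}$. This gives the first claim.

Next, $\mathbb E_\theta|X-x^*|_A^2\le2\operatorname{tr}(A\Sigma)$. By the inequalities of Markov and Hoeffding, more than half of the samples satisfy $|X_i-x^*|_A^2\le8\operatorname{tr}(A\Sigma)$, except with probability $e^{-n/8}$. More than half also satisfy $\mathcal H(X_i)\le\gamma$. Apply Assumption 1 with $x'$ equal to a sample that has both properties. ∎

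**Lemma 3.** Suppose $\mathrm P_\theta(K)\ge1/20$, $\Delta\le1$ and $u\ge1$. With probability at least $1-2e^{-u}$, a batch of size $N\ge C(m+u)/\Delta^2$ contains an elite point and satisfies

$$|\hat b-b|\le\Delta,\qquad\|\hat S-S\|\le\Delta.$$

*Proof.* We use the following standard bound [20, Remark 5.40]. If $V\in\mathbb R^d$ has sub-Gaussian norm bounded by a universal constant and $N\ge d+u$, then the empirical second moment matrix of $N$ independent copies is within $C\sqrt{(d+u)/N}$ of $\mathbb EVV^\top$ in operator norm, with probability at least $1-2e^{-u}$.

Apply it to $V=\mathbb I_K(X)\,(1,Z)$. The blocks of $\mathbb EVV^\top$ are $\mathrm P_\theta(K)$ times $1$, $b$ and $S$. The claim follows on dividing by the first block, because $\mathrm P_\theta(K)\ge1/20$ and $|b|^2\le\|S\|\le20$. ∎

**Lemma 4.** If $\mathrm P_\theta(|X-x^*|_A\le r)\ge1/20$, then $\operatorname{tr}(A\Sigma)\le1500r^2$.

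*Proof.* For every mean $\mu$,

$$\tfrac1{20}\le e\,\mathbb E_\theta e^{-|X-x^*|_A^2/r^2}\le e\det(I+2A\Sigma/r^2)^{-1/2}\le e\big(1+2\operatorname{tr}(A\Sigma)/r^2\big)^{-1/2}.$$

It remains to note that $200e^2<1500$. ∎

Call an invocation of Threshold or Batch *faulty* if the hypotheses of Lemma 2 or Lemma 3, respectively, hold when it is made but the conclusion fails. Each stage of either algorithm makes at most $(\kappa m)^{C}$ invocations. We fix $C_0$ so large that an invocation in stage $k$ is faulty with conditional probability at most $\delta(k+2)^{-2}(\kappa m)^{-C}$. With probability at least $1-\delta$, no invocation is ever faulty. The next two proofs are deterministic arguments on this event.

**Theorem 1.** Let $A=I$, and run CE-I with $q\ge CmR^6|\mu_0-x^*|^2$. Suppose $\vartheta\le\Delta$. Then, with probability at least $1-\delta$,

$$|\mu_k-x^*|^2\le4^{-k}q$$

for every $k$ up to and including the first one with $4^{-k}q\le\varepsilon^2$. Stage $k$ uses at most $C\ell_kR^{18}\log R$ evaluations.

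*Proof.* Fix a stage with $q_k>\varepsilon^2$, and choose the unit of length so that $q_k/m=1$. Let $a=(2C_2)^{-1/2}R^{-3}$, with $C_2\ge1$ specified below. We show that if $|\mu-x^*|\le a$ at the start of the stage, then $|\mu-x^*|\le a/2$ at its end. The unit of length halves between stages, so the theorem follows by induction.

At the start, $\Sigma=mI$. Lemma 2 gives $\mathrm P_\theta(K)\ge\frac14$ and places $K$ in a ball of radius $\sqrt8\,\kappa m$. Every empirical elite covariance $\hat\Sigma=\Sigma^{1/2}(\hat S-\hat b\hat b^\top)\Sigma^{1/2}$ therefore has norm at most $8\kappa^2m^2$. Hence

$$I\preceq\Sigma\preceq R^2I$$

throughout the stage. Put $p=\Sigma^{-1}(\mu-x^*)$, so that $z=\Sigma^{1/2}p$. We prove by induction over the $T$ steps that $|p|\le a$ and $\mathrm P_\theta(K)\ge1/20$. Both hold initially.

*The mean.* We have $|z|\le R|p|\le1$. By Lemmas 1 and 3,

$$z+\hat b=(\hat S-\hat b\hat b^\top)z+w,\qquad |w|\le C_2(|z|^3+\Delta),$$

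for a universal $C_2\ge1$. Thus $\mu'-x^*=\hat\Sigma p+\Sigma^{1/2}w$, while $\Sigma'=\hat\Sigma+I$. Since $\|(\hat\Sigma+I)^{-1}\hat\Sigma\|\le1-R^{-2}$,

$$|p'|\le(1-R^{-2})|p|+C_2R(R^3|p|^3+\Delta)\le\big(1-\tfrac12R^{-2}\big)|p|+C_2R\Delta.\tag{5}$$

We fix $c_0$ by requiring $\Delta=a/(8C_2R^5)$. The fixed point of the recursion on the right of (5) is then $a/(4R^2)$. In particular $|p'|\le a$.

*The elite probability.* Define

$$\Lambda(\theta)=\log\mathrm P_\theta(K)-\tfrac12\operatorname{tr}\Sigma^{-1},\qquad G(\tilde\theta)=\mathbb E_\theta[\log f_{\tilde\theta}(X)\mid K]-\tfrac12\operatorname{tr}\tilde\Sigma^{-1}.$$

By (3), $\Lambda(\theta')-\Lambda(\theta)\ge G(\theta')-G(\theta)$. The new model $\theta'$ is exactly the maximizer of the empirical version $\hat G$ of $G$.

As a function of $Z$, $\log f_{\theta'}(X)$ equals $-\frac12Z^\top WZ+\hat b^\top WZ$ plus a constant, where $W=\Sigma^{1/2}\Sigma'^{-1}\Sigma^{1/2}\preceq R^2I$. Since $|\hat b|\le6$,

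$$|G(\theta')-\hat G(\theta')|\le(m/2+6)R^2\Delta,\qquad |G(\theta)-\hat G(\theta)|\le m\Delta/2.$$

So $\Lambda$ decreases by at most $7mR^2\Delta$ per step, and by less than $0.1$ in $T$ steps. Its initial value is at least $\log\frac14-\frac12$. Therefore $\mathrm P_{\theta'}(K)\ge e^{-0.6}/4>1/20$, which completes the induction.

After $T$ steps, (5) gives $|p|\le a/(2R^2)$, and so $|\mu-x^*|\le a/2$. The evaluation count follows from the values of $T$ and $\Delta$. ∎

We now state the main theorem. Let $\chi$ be the condition number of $\Sigma_0^{1/2}A\Sigma_0^{1/2}$. Let $k_\varepsilon$ be the first $k$ with $\operatorname{tr}(A\Sigma_k)\le\varepsilon^2$, so that $k_0=\infty$.

**Theorem 2.** Run CE-G from a model with $|\Sigma_0^{-1/2}(\mu_0-x^*)|\le\zeta$. Suppose that $\mathcal H$ is point symmetric or, more generally, that $\vartheta\le\Delta$. Then, with probability at least $1-\delta$, for all finite $k\le k_\varepsilon$,

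$$|\mu_k-x^*|_A^2\ \le\ \operatorname{tr}(A\Sigma_k)\ \le\ \chi\operatorname{tr}(A\Sigma_0)\,e^{-k}.\tag{6}$$

Stage $k$ uses at most

$$C\kappa^2(\log\kappa)^9\,m^4\big(m+\log(\kappa(k+2)/\delta)\big)$$

evaluations. On the same event, if $\varepsilon>0$, then accuracy $\varepsilon$ is reached within $\lceil\log_+(\chi\operatorname{tr}(A\Sigma_0)/\varepsilon^2)\rceil$ stages. If $\varepsilon=0$, then $(\mu_k,\Sigma_k)\to(x^*,0)$.

For $\Sigma_0=qI$, the initial condition holds whenever $q\ge Cm(\log\kappa)^2|\mu_0-x^*|^2$.

*Proof.* Consider a stage $k<k_\varepsilon$ that starts with $|z|\le\zeta$. Lemma 2 gives $\mathrm P_\theta(K)\ge\frac14$ at the start, and

$$|x-x^*|_A^2\le8\kappa^2\operatorname{tr}(A\Sigma_k)\quad\text{for all }x\in K.\tag{7}$$

*Step 1: $|z|\le\zeta$ and $\mathrm P_\theta(K)\ge1/20$ throughout the loop.* We argue by induction over the iterations. The inductive hypothesis gives $\|\hat S-S\|\le\eta/4$ in the test.

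In an inflation, $\Sigma$ increases and $\mu$ is fixed, so $|z|$ does not increase. Moreover $v^\top Sv\ge1-2\eta$. By (3), the change of $\log\mathrm P_\theta(K)$ is at least

$$\frac12\Big(\frac{\eta}{1+\eta}\,v^\top Sv-\log(1+\eta)\Big)\ge-\frac32\eta^2.$$

In a move, $\|S\|\le1-\frac34\eta$, $|\hat b-b|\le\Delta$ and $z'=z+\hat b$. Lemma 1 and the identity $C_1\zeta^2=\eta/4$ give

$$|z'|\le\big(1-\tfrac34\eta\big)|z|+C_1(|z|^3+\Delta)+\Delta\le\big(1-\tfrac\eta2\big)|z|+\frac\eta2\cdot\frac{\zeta}{6\sqrt M}.\tag{8}$$

In particular $|z'|\le\zeta$. By (3), the change of $\log\mathrm P_\theta(K)$ is at least

$$\hat b^\top b-\tfrac12|\hat b|^2\ge-\tfrac12|\hat b-b|^2\ge-\tfrac12\Delta^2.$$

The accumulated decrease of $\log\mathrm P_\theta(K)$ is at most $\frac32\eta^2J+\frac12T\Delta^2\le1.6$. Since $e^{-1.6}/4>1/20$, the induction is complete.

*Step 2: the next stage starts with $|z|\le\zeta$.* If the loop ends by reaching $J$ inflations, this is Step 1. If it ends by reaching $T$ moves, then (8) and $e^{-\eta T/2}\le1/M$ give

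$$|z|\le\frac\zeta M+\frac\zeta{6\sqrt M}\le\frac\zeta{3\sqrt M}.$$

Dividing $\Sigma$ by $9M$ multiplies $|z|$ by $3\sqrt M$, so again $|z|\le\zeta$. Since $\zeta\le1$, this proves the first inequality in (6).

*Step 3: every stage makes progress.* Define the size and the eccentricity of the model by

$$\tau=\log\operatorname{tr}(A\Sigma),\qquad\omega=\log\frac{\operatorname{tr}(A\Sigma)}m-\frac1m\log\det(A\Sigma).$$

We have $\omega\ge0$ by the inequality of arithmetic and geometric means, and initially $\omega\le\log\chi$. We claim that $\Psi=\tau+\omega/L$ decreases by at least 1 in each stage.

By Step 1, (7) and Lemma 4, at the end of the loop

$$\operatorname{tr}(A\Sigma)\le1500\cdot8\kappa^2\operatorname{tr}(A\Sigma_k)=M\operatorname{tr}(A\Sigma_k).$$

So the loop increases $\tau$ by at most $L$. If it makes $j$ inflations, it increases $\omega$ by at most $L-j\log(1+\eta)/m$. It therefore increases $\Psi$ by at most

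$$L+1-\frac{j\log(1+\eta)}{mL}.$$

If $T$ moves were made, the final division lowers $\tau$ by $\log(9M)\ge L+2$ and leaves $\omega$ unchanged. Otherwise $j=J$, and

$$\frac{J\log(1+\eta)}{mL}\ge\frac1{2\eta mL}\ge\frac32L\ge L+2.$$

The claim holds in both cases. Hence $\tau_k\le\Psi_k\le\tau_0+\log\chi-k$, which is the second inequality in (6).

*Step 4: cost.* A stage uses at most $C\ell_k\big((T+J)\eta^{-2}+T\Delta^{-2}\big)$ evaluations. Since $\Delta^{-2}\le CM\eta^{-3}$, this is at most $C\ell_kML\eta^{-4}\le C\ell_k\kappa^2m^4L^9$. Finally, $L\le C\log\kappa$. ∎

Prior knowledge of $\kappa$ and of the initial distance can be removed.

**Corollary 1.** Let $\mathcal H$ be point symmetric and satisfy Assumption 1 with $\varepsilon=0$. Fix any $\mu_0$. For $j=1,2,\dots$, run CE-G for $2^j$ stages from $(\mu_0,e^{2^{j-1}}I)$, with distortion parameter $2^j$ and confidence parameter $2^{-j}$. Run $j$ has cost polynomial in $m$ and $2^j$. Almost surely, its final mean $x_j$ satisfies $|x_j-x^*|_A^2=O(e^{-2^{j-1}})$ as $j\to\infty$.

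*Proof.* The hypotheses of Theorem 2 hold for all large $j$, and $\chi$ does not depend on $j$. Apply (6) and the Borel–Cantelli lemma. ∎

### 6.1 Exegesis of Theorem 2

The condition $\vartheta=0$ says only that a model centred exactly at $x^*$ keeps its mean under the ideal update. It does not say that nearby means are attracted, or that any smoothed version of $\mathcal H$ is unimodal. The two algorithms create the attraction themselves. In CE-I, the update (2) conserves $\Sigma^{-1}(\mu-x^*)$ to first order, and injection makes its norm a Lyapunov function, up to the error term in (5). In CE-G, attraction is forced by the boundedness of the elite set.

We next show that symmetry is responsible for the polynomial bound, and that the dependence on $\kappa$ is the right one. Consider any randomized algorithm that is told $|x^*|=2$ and observes exact function values at $n$ adaptively chosen points. Say that it *succeeds* if one of these points is within distance 1 of $x^*$. Part (a) below is the classical hidden ball argument [21].

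**Theorem 3.** In both parts, Assumption 1 is understood with $A=I$ and $\varepsilon=0$.

(a) If $n<\frac12e^{3m/8}$, there is an objective of distortion 5 on which the algorithm succeeds with probability less than $\frac12$.

(b) If $\kappa\ge100$ and $n\le\min\{10^{-4}\kappa^2,\ \frac15e^{3m/8}\}$, there is a point symmetric objective of distortion $\kappa$ on which it succeeds with probability less than $\frac12$.

*Proof.* Draw $x^*$ uniformly from the sphere of radius 2, and write $d(x)=|x-x^*|$. If $d(x)\le1$, the angle between $x$ and $x^*$ is at most $30^\circ$. A cap $\{u:u^\top v\ge t\}$ of the unit sphere has normalized measure at most $e^{-mt^2/2}$ [22]. So for fixed $x$,

$$\mathrm P(d(x)\le1)\le e^{-3m/8}.\tag{9}$$

We take $\mathcal H=-\psi$, with $\psi=d$ on the ball $\{d\le1\}$. In each part it suffices to bound the success probability averaged over the random objective.

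(a) Outside the ball put $\psi(x)=|x|+2$. Then $d\le\psi\le5d$ everywhere, so the distortion is at most 5. Until the ball is hit, the answers do not depend on $x^*$. By (9), the success probability is at most $ne^{-3m/8}<\frac12$.

(b) We may assume $m\ge2$, since otherwise $n=0$. Put $r=\kappa/10$ and $U_a(x)=\frac12\log(r^2+|x-a|^2)$. For $h>0$, let $[y]\in\mathbb Z^m$ be obtained by rounding each coordinate of $y/h$ towards zero. Attach to each pair $\{\nu,-\nu\}\subset\mathbb Z^m$ an independent variable $\xi_\nu=\xi_{-\nu}$ with density $\cos^2(\pi t/2)$ on $[-1,1]$. Outside the ball put

$$\psi(x)=\exp\big(U_{x^*}(x)+\xi_{[x-x^*]}\big).$$

This function is Borel and point symmetric, and it exceeds 1 outside the ball. Suppose $\psi(x)\le\psi(x')$. If $d(x')\le1$, then $d(x)\le d(x')$. Otherwise $d(x)\le e^2\sqrt{r^2+d(x')^2}\le\kappa\,d(x')$. So the distortion is at most $\kappa$.

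Let $Q_a$ be the law of the algorithm's transcript when each new point $x$ is answered by $-\exp(U_a(x)+\xi)$, with a fresh independent $\xi$. Let $E$ be the event that a query lies in the ball, or that two distinct queries satisfy $[x_i-x^*]=\pm[x_j-x^*]$. Until $E$ occurs, the true answers can be coupled with those under $Q_{x^*}$. The success probability is therefore at most the average of $Q_{x^*}(E)$ over $x^*$.

Under $Q_0$ the queries are independent of $x^*$, so by (9) the ball is hit with probability at most $0.2$. The other way for $E$ to occur requires

$$0<|x_i-x_j|\le2h\sqrt m\qquad\text{or}\qquad|x_i+x_j-2x^*|\le2h\sqrt m.$$

The law $Q_0$ does not depend on $h$, and the law of $x^*$ has no atoms. So we can choose $h$ to make this probability at most $0.1$.

It remains to compare $Q_{x^*}$ with $Q_0$. We have $|U_{x^*}-U_0|\le1/r$. The square root of the density of $\xi$ has a derivative of squared $L^2$ norm $\pi^2/4$. Thus $\xi$ and a shift of $\xi$ by at most $1/r$ have Hellinger affinity at least $1-\pi^2/(8r^2)$. Integrating out the answers from last to first shows that $Q_{x^*}$ and $Q_0$ have affinity at least $1-n\pi^2/(8r^2)$. Their total variation distance is therefore at most $\pi\sqrt n/(2r)<0.16$. Altogether the success probability is less than $0.46$. ∎

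On the instances of part (b), CE-G needs $O(\log(2m\log\kappa))$ stages. Its dependence on $\kappa$ is thus optimal up to logarithmic factors in the range $\kappa^2\le e^{3m/8}$.

## 7 Benchmark Illustrations

We report no simulations. We instead verify the hypotheses for standard objectives. Write $\psi(y)=\mathcal H(x^*)-\mathcal H(x^*+y)$. Suppose that $\psi$ is even and

$$a|y|^\alpha-a_0\le\psi(y)\le a'|y|^\alpha+a_0\tag{10}$$

for constants $a,a',\alpha>0$ and $a_0\ge0$. Then Assumption 1 holds with $A=I$ and

$$\kappa=\max\Big\{2,\Big(\frac{a'}a+\frac{2a_0}{a\varepsilon^\alpha}\Big)^{1/\alpha}\Big\}.$$

When $a_0=0$, the second summand is absent and $\varepsilon=0$ is allowed. When $a_0>0$, condition (10) imposes no shape on the landscape near the optimum, which may be an isolated spike. For fixed constants, Theorem 2 still locates $x^*$ with $\tilde O(m^5/\varepsilon^2)$ evaluations, by stopping when $\operatorname{tr}\Sigma_k\le\varepsilon^2$.

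Five of the ten benchmarks of [4], in their standard forms, are covered.

| Function | $\psi(y)$, up to a positive factor | $\kappa$ | $\varepsilon$ |
|---|---|---|---|
| Griewank | $\frac1{4000}\sum y_i^2+1-\prod\cos(y_i/\sqrt i)$ | $45$ | $0$ |
| Rastrigin | $\sum\big(y_i^2+10-10\cos2\pi y_i\big)$ | $15$ | $0$ |
| Trigonometric | $\sum\big(y_i^2+8\sin^2(7y_i^2)+6\sin^2(14y_i^2)\big)$ | $12$ | $0$ |
| Salomon | $1-\cos(2\pi\lvert y\rvert)+0.1\lvert y\rvert$ | $64$ | $0$ |
| Plateau | $\sum\lfloor\lvert y_i\rvert\rfloor$ | $3m$ | $1/2$ |

The first four rows follow from (10) and the elementary bounds $1-\cos t\le\min(|t|,t^2/2)$, $\sin^2t\le|t|$ and $1-\prod\cos t_i\le\sum t_i^2/2$. Their distortion is independent of the dimension. The last row follows from $|y|-m\le\psi(y)\le\sqrt m\,|y|$, and there every point within distance $\frac12$ of $x^*$ is optimal.

Shifting, rotating or ill-conditioning these functions leaves them in the class of Theorem 2. So does any symmetric ruggedness that keeps the distortion polynomial. Success on such benchmarks is therefore no evidence that a method can handle asymmetric funnels, which are exponentially hard by Theorem 3(a). This gives a complexity theoretic reason for the symmetry breaking transformations used in the test suite of [23].

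## 8 Conclusion

Among objectives of bounded distortion, point symmetry reduces the cost of global optimization from exponential to polynomial in the dimension. The polynomial bound is attained by elite selection and Gaussian refitting, using only comparisons and one stored model, for objectives that are merely measurable. The dependence on the distortion is optimal up to logarithms in high dimension. It remains open to determine the optimal exponent of $m$, and whether other symmetry groups with a single fixed point give the same conclusion.
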